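\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\let\scr\mathscr
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\bs{\mathbf{s}}
\def\bF{\mathbf{F}}
\def\dd{\,{\rm d}}
\def\ii{{\rm i}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\qed{\hfill$\square$}

\begin{document}
\title{Poisson Localization in Networks.\\ A Cram\'er--Rao Bound for the Cusp Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate $d$ unknown coordinates from $k$ independent inhomogeneous Poisson
processes. The signals have known shapes with a cusp of order
$\kappa\in(0,\frac12)$ at the front, and their delays are smooth functions that
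identify the coordinates. The Fisher information is infinite. We show that, for
a fixed network and large intensities, its role is taken by the
$\ell_{2\kappa+1}$ Lewis matrix $M$ of the scaled gradients of the delays. In
every direction the normalized local minimax risk is at least the one given by
$M^{-1}$, and the limit covariance of the Bayes estimator is at most $CM^{-1}$.
The constant $C$ does not depend on $d$, $k$, $\kappa$ or the geometry, and it
can be taken arbitrarily close to $1$ as $\kappa\to\frac12$. For a symmetric
configuration on the plane we deduce how much of the gain from many detectors
survives when their own positions have to be estimated.
\end{abstract}

\bigskip
\textbf{Key words}: Inhomogeneous Poisson process, localization, sensor
networks, cusp-type singularity, lower bound, Lewis weights, Bayes estimators.

\section{Introduction}

Let a source at an unknown point $\vartheta$ of the plane start to emit at time
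$t=0$. Detectors at known points $z_1,\ldots,z_k$ record independent Poisson
processes $X_1,\ldots,X_k$ with intensities
\begin{align}
\label{int}
\lambda_{j,n}(\vartheta,t)=nS_j\bigl(t-\tau_j(\vartheta)\bigr)+n\lambda_0,
\qquad 0\le t\le T .
\end{align}
Here $\tau_j(\vartheta)=\nu^{-1}|z_j-\vartheta|$ is the travel time, $n\lambda_0$
is the background, and $n\to\infty$. The signal $S_j(t)$ vanishes for $t\le0$ and
starts as a multiple of $t^\kappa$.

Smooth fronts were studied in \cite{CK18} and jumps in \cite{FKT18}. The cusp
case $0<\kappa<\frac12$ was treated by Chernoyarov, Dachian and Kutoyants
\cite{CDK18}, building on the one-dimensional result of \cite{D03}. They proved
that the Bayes estimator (BE) converges at the rate $n^{-1/(2\kappa+1)}$ and is
asymptotically efficient. An unknown emission time was added in \cite{CDFK22},
and a second source in \cite{CDFK22b}.

Thus the estimator cannot be improved, but the network can. One may add
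detectors, or let several objects of unknown position exchange signals. For
smooth fronts the inverse Fisher matrix tells what such changes bring, and the
theory of cooperative localization rests on it \cite{SWW10}. For cusps the limit
risk is known as the second moment of a ratio of two random integrals, which
\cite{CDK18} suggests evaluating by simulation. Such moments were studied in
dimension one in \cite{NKL14}. Explicit bounds for nonregular models with several
parameters, such as that of \cite{LMY19}, use the Hellinger distance between two
parameter values. We shall see that the scale given by this distance can be too
small by a power of the number of detectors.

The aim of this work is to find a substitute for the Fisher matrix. We keep
\eqref{int}, but allow $\vartheta\in\RR^d$ to contain all unknown positions,
emission times and clock offsets, and we call each observed process a {\it link}.
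Put
\begin{align*}
H=\kappa+\frac12,\qquad \alpha=\frac1H-1=\frac{1-2\kappa}{1+2\kappa},
\end{align*}
and let $a_j$ be the gradient of $\tau_j$, scaled by the strength of the link as
in \eqref{a} below. The {\it Lewis matrix} is the positive definite solution of
\begin{align}
\label{M}
M=\sum_{j=1}^k\bigl(a_j^\top M^{-1}a_j\bigr)^{H-1}a_ja_j^\top .
\end{align}
For $H=1$ this is the formula for a Fisher matrix. For $H<1$ it may be read as
follows: a link whose delay the whole network determines to within $\sigma$
counts as a regular link with information $\sigma^{2H-2}$. We prove that the
limit covariance $\Sigma$ of the normalized BE satisfies
\begin{align*}
M^{-1}\preceq\Sigma\preceq C M^{-1},
\end{align*}
and that the left side bounds the local minimax risk of all estimators. Here
$\preceq$ is the order of quadratic forms. The point is that $C$ is an absolute
constant, so the result remains informative for networks of any size. The limit
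$n\to\infty$ is always taken with the network fixed.

As an illustration, surround a source by $N$ equal detectors in equally spaced
directions. Up to absolute constants and the choice of the unit of length, the
limit of $n^{1/H}$ times the mean square error of the BE of the source is
\begin{align*}
{\bf a})\quad N^{-1-\alpha},\qquad\qquad
{\bf b})\quad N^{-1}\min(N,b)^{-\alpha}.
\end{align*}
In case {\bf a}) the positions of the detectors are known, as in \cite{CDK18}. In
case {\bf b}) each detector is itself located by $b\ge3$ equally spaced beacons
whose signals have the same strength. To keep the order of accuracy of
{\bf a}), each detector needs a number of beacons proportional to $N$.

Equation \eqref{M} is due to Lewis \cite{L78}, who used it to study subspaces of
$L_p$, here with $p=2H$. The contraction argument in Lemma \ref{L1} is that of
Cohen and Peng \cite{CP15}. A Fisher information smoothed at a scale tied to the
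estimation error appears, for i.i.d.\ location models, in \cite{GLPV22}. Our lower
bound follows the pattern of the Bogoliubov inequality in the Mermin--Wagner
theorem \cite{MW66}. It uses the Bayesian symmetry known as the Nishimori
identity \cite{I99}, and differentiation in the signal-to-noise ratio as in
\cite{GSV05}. Our upper bound iterates Le Cam's one-step correction on
independent parts of the data. The passage to the limit $n\to\infty$ is the
method of Ibragimov and Khasminskii \cite{IH81}, used as in \cite{CDK18}.

The likelihood of the observations is given by
\begin{align*}
\ln L(\vartheta,X^n)=\sum_{j=1}^k\int_0^T\ln\frac{\lambda_{j,n}(\vartheta,t)}{n\lambda_0}\dd X_j(t)
-n\sum_{j=1}^k\int_0^TS_j\bigl(t-\tau_j(\vartheta)\bigr)\dd t .
\end{align*}
For a prior density $p$, continuous and positive on the closure of the parameter
set $\Theta$, the BE is
\begin{align*}
\tilde\vartheta_n=\frac{\int_\Theta\vartheta\,p(\vartheta)L(\vartheta,X^n)\dd\vartheta}
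{\int_\Theta p(\vartheta)L(\vartheta,X^n)\dd\vartheta}.
\end{align*}

\section{Main result}

We observe $k$ independent Poisson processes with intensities \eqref{int}. The
signals are known and have the form used in \cite{CDK18},
\begin{align*}
S_j(t)=\lambda_j(t)\min\bigl(1,(t/\delta)^\kappa\bigr)\quad(t>0),\qquad
S_j(t)=0\quad(t\le0).
\end{align*}

\bigskip

Conditions ${\scr C}$.

${\scr C}_1$. {\it The set $\Theta\subset\RR^d$ is bounded, open and convex. The
map $\tau=(\tau_1,\ldots,\tau_k)$ is continuously differentiable near
$\bar\Theta$ and takes values in $(0,T)^k$.}

${\scr C}_2$. {\it The map $\tau$ is one-to-one on $\bar\Theta$. At each point of
$\bar\Theta$ the gradients $\nabla\tau_j$ are nonzero and span $\RR^d$.}

${\scr C}_3$. {\it We have $0<\kappa<\frac12$, $0<\delta<T$ and $\lambda_0>0$.}

${\scr C}_4$. {\it Each $\lambda_j(\cdot)$ is positive and continuously
differentiable on $[0,T]$.}

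\bigskip

The planar model of \cite{CDK18} satisfies these conditions with $d=2$. Set
$\varphi_n=n^{-1/(2H)}$ and
\begin{align}
\label{a}
\gamma_j=\frac{\lambda_j(0)}{\delta^\kappa\sqrt{\lambda_0}},\quad
R_\kappa=\int_\RR\bigl(t_+^\kappa-(t-1)_+^\kappa\bigr)^2\dd t,\quad
a_j=\bigl(\gamma_j^2R_\kappa\bigr)^{\frac1{2H}}\nabla\tau_j(\vartheta_0).
\end{align}
Let $W_1,\ldots,W_k$ be independent two-sided standard fractional Brownian motions
with Hurst index $H$. For $u\in\RR^d$ put
\begin{gather}
W(u)=\sum_{j=1}^kW_j(\langle a_j,u\rangle),\qquad
D(u)=\sum_{j=1}^k|\langle a_j,u\rangle|^{2H},\qquad
Z(u)=e^{W(u)-D(u)/2},\label{Z}\\
Q(u)=\frac{Z(u)}{\int Z(x)\dd x},\qquad
\tilde\zeta=\int u\,Q(u)\dd u,\qquad
\Sigma=\Ex\,\tilde\zeta\tilde\zeta^\top.\nonumber
\end{gather}
In the planar model $\tilde\zeta$ is the limit of the normalized BE found in
\cite{CDK18}. The limit field for two sources in \cite{CDFK22b} also has the form
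\eqref{Z}.

\begin{theorem}
\label{T1}
There are constants $C_H$, $\frac12<H<1$, with
\begin{align*}
C=\sup_HC_H<\infty,\qquad \lim_{H\to1}C_H=1,
\end{align*}
such that for all $d,k$ and all nonzero vectors $a_1,\ldots,a_k$ spanning $\RR^d$,
\begin{align}
\label{main}
M^{-1}\preceq\Gamma(2H)^{-1/H}M^{-1}\preceq\Sigma\preceq C_HM^{-1}.
\end{align}
\end{theorem}

The first inequality only says that Euler's function $\Gamma$ is at most $1$ on
$[1,2]$. Since $C_H\to1$, no absolute constant larger than $1$ can stand in front
of $M^{-1}$ on the left.

\begin{theorem}
\label{T2}
Assume ${\scr C}$, let $\vartheta_0\in\Theta$ and $v\in\RR^d$, and define $M$ by
\eqref{M} and \eqref{a}. Then every sequence of estimators $\bar\vartheta_n$
satisfies
\begin{align*}
\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{|\vartheta-\vartheta_0|\le\varepsilon}
n^{\frac2{2\kappa+1}}\,\Ex_\vartheta\langle v,\bar\vartheta_n-\vartheta\rangle^2
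\ge\Gamma(2H)^{-1/H}\,v^\top M^{-1}v,
\end{align*}
while for the BE
\begin{align*}
\lim_{n\to\infty}n^{\frac2{2\kappa+1}}\,
\Ex_{\vartheta_0}\langle v,\tilde\vartheta_n-\vartheta_0\rangle^2
=v^\top\Sigma v\le C_H\,v^\top M^{-1}v .
\end{align*}
\end{theorem}

{\bf Proof of Theorem \ref{T1}.} Lemmas \ref{L1} and \ref{L2} are preparatory.
Lemmas \ref{L3} and \ref{L4} give the lower bound, and Lemmas \ref{L5} and
\ref{L6} give the upper bound. For a positive definite matrix $K$ write
\begin{align*}
{\cal T}(K)=\sum_{j=1}^k\bigl(a_j^\top K^{-1}a_j\bigr)^{H-1}a_ja_j^\top .
\end{align*}

\begin{lemma}
\label{L1}
Equation \eqref{M} has a unique positive definite solution, which depends
continuously on $a_1,\ldots,a_k$. If $K\preceq t\,{\cal T}(K)$ for some $t>0$, then
$K\preceq t^{1/H}M$. The same holds with both inequalities reversed.
\end{lemma}

{\bf Proof.} The function $\ln\det P-H^{-1}\sum_j(a_j^\top Pa_j)^H$ tends to
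$-\infty$ at infinity and at the boundary of the positive definite cone. At a
point of maximum, $M=P^{-1}$ solves \eqref{M}.

The map ${\cal T}$ is increasing, and
${\cal T}(\lambda K)=\lambda^{1-H}{\cal T}(K)$. Let $\lambda$ be the least number
with $K\preceq\lambda M$. If $K\preceq t{\cal T}(K)$, then
$K\preceq t\lambda^{1-H}M$, so $\lambda\le t^{1/H}$. The reverse statement is
proved in the same way. The two statements with $t=1$ give uniqueness. Applied
with $t$ close to $1$, to the solution for nearby vectors, they give continuity.
\qed

\bigskip

It is convenient to realize $Z$ as a likelihood ratio. The functions
\begin{align*}
s_x(t)=R_\kappa^{-1/2}\bigl((t-x)_+^\kappa-t_+^\kappa\bigr)
\end{align*}
satisfy $\|s_x-s_y\|^2=|x-y|^{2H}$ in $L^2(\RR)$. Put
$\bs(u)=(s_{\langle a_j,u\rangle})_{j\le k}\in L^2(\RR)^k$, so that $\bs(0)=0$ and
$\|\bs(u)-\bs(u')\|^2=D(u-u')$. Under $\Pb_x$ we observe $Y=\bs(x)+{\cal W}$, where
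${\cal W}$ is a white noise. Then
\begin{align*}
\frac{{\rm d}\Pb_u}{{\rm d}\Pb_0}=\exp\bigl\{Y(\bs(u))-D(u)/2\bigr\}.
\end{align*}
Under $\Pb_0$ this is the field \eqref{Z}, with $W(u)={\cal W}(\bs(u))$, and we keep
the notation $Z,Q$ under every $\Pb_x$. We write $\Ex=\Ex_0$. In the next three
lemmas unnamed constants may depend on $H$ and the $a_j$.

\begin{lemma}
\label{L2}
{\rm (i)} Almost surely $\int Z<\infty$, and $\Ex\int|u|^mQ(u)\dd u<\infty$ for all
$m>0$.

{\rm (ii)} The law of $Q$ under $\Pb_x$ is the law of $Q(\cdot-x)$ under $\Pb_0$.

{\rm (iii)} Let a functional $G$ be invariant, that is
$G(Q(\cdot-y),x+y)=G(Q,x)$ for all $y$. If $G\ge0$ or
$\Ex\int|G(Q,x)|Q(x)\dd x<\infty$, then
\begin{align}
\label{nish}
\Ex\,G(Q,0)=\Ex\int G(Q,x)\,Q(x)\dd x .
\end{align}
\end{lemma}

{\bf Proof.} Since $H<1$, the variable $\Xi=\sup_u|W(u)|/(1+|u|)$ is finite, and
by Fernique's theorem \cite{B98} it has all moments. Also $D(u)\ge c|u|^{2H}$ with
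$2H>1$. Hence $\int Z\ge c'e^{-2\Xi}$, and $Z(u)\le\exp\{-2\Xi-c|u|^{2H}/4\}$ for
$|u|\ge r=c''(1+\Xi)^{1/(2H-1)}$. So $\int|u|^mQ\le r^m+{\rm const}$, which proves
(i).

Under $\Pb_x$ we have $\ln Z(u)-\ln Z(x)={\cal W}(\bs(u)-\bs(x))-D(u-x)/2$. The
field $W$ has stationary increments, and (ii) follows.

Finally $Q(x)=Z(x)Q(0)$. By (ii) and the invariance of $G$,
\begin{align*}
\Ex\bigl[G(Q,x)Q(x)\bigr]=\Ex_x\bigl[G(Q,x)Q(0)\bigr]=\Ex\bigl[G(Q,0)Q(-x)\bigr].
\end{align*}
Integration in $x$ gives (iii). \qed

\bigskip

Given $Q$, let $U,U'$ be independent with density $Q$. For $\xi\in\RR^d$ put
\begin{align*}
\hat Q(\xi)=\int e^{\ii\langle\xi,u\rangle}Q(u)\dd u,\qquad
\Phi(\xi)=\Ex|\hat Q(\xi)|^2=\Ex\cos\langle\xi,U-U'\rangle .
\end{align*}
The function $\Phi$ is nonnegative and, by Lemma \ref{L2}(i), smooth. Apply
\eqref{nish} to $e^{-\ii\langle\xi,x\rangle}\hat Q(\xi)$ and to
$\langle v,\tilde\zeta-x\rangle^2$. This gives $\Ex\hat Q(\xi)=\Phi(\xi)$ and
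\begin{align}
\label{var}
v^\top\Sigma v=\Ex\Var_Q\langle v,U\rangle,\qquad
\Phi(\xi)=1-\xi^\top\Sigma\xi+o(|\xi|^2).
\end{align}
By Lemma \ref{L2}(ii), for every $h\in\RR^d$,
\begin{align}
\label{shift}
\Ex\bigl[\hat Q(\xi)Z(h)\bigr]=e^{\ii\langle\xi,h\rangle}\Phi(\xi).
\end{align}
For $h=\pi\xi/|\xi|^2$ this reads $\Ex[\hat Q(\xi)(Z(h)-1)]=-2\Phi(\xi)$. The
Cauchy--Schwarz inequality gives $4\Phi(\xi)\le e^{D(h)}-1$, so
$\Phi(\xi)=O(|\xi|^{-2H})$ at infinity. As $\frac12<H<1$, the numbers
\begin{align*}
I_j=c_H\int_0^\infty\Phi(\omega a_j)\,\omega^{1-2H}\dd\omega,\qquad
c_H=\frac{\Gamma(2H+1)\sin\pi H}{\pi},
\end{align*}
are finite and positive. The constant $c_H$ is the one in the formula
\begin{align}
\label{spec}
|z|^{2H}=2c_H\int_0^\infty(1-\cos\omega z)\,\omega^{-1-2H}\dd\omega .
\end{align}
The positive definite matrix
\begin{align*}
K=\sum_{j=1}^kI_j\,a_ja_j^\top
\end{align*}
will serve as the Fisher matrix in the following information inequality.

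\begin{lemma}
\label{L3}
For all $\xi,h\in\RR^d$,
\begin{align}
\label{bog}
\langle\xi,h\rangle^2\,\Phi(\xi)^2\le-\frac{h^\top Kh}{2H}\,\langle\xi,\nabla\Phi(\xi)\rangle .
\end{align}
\end{lemma}

{\bf Proof.} Fix $\xi$, write $f(u)=e^{\ii\langle\xi,u\rangle}$ and
$\hat Q=\hat Q(\xi)$, and define
\begin{align*}
B=\int\bigl(f(u)-\hat Q\bigr)\,\bs(u)\,Q(u)\dd u .
\end{align*}
This vector belongs to the complexification of $L^2(\RR)^k$, to which we extend
$\langle\cdot,\cdot\rangle$ bilinearly. We have $\|B\|^2\le\int DQ$, so
$\Ex\|B\|^2<\infty$. We bound $\Ex\|B\|^2$ from both sides.

{\it Step 1.} We show that
\begin{align}
\label{up}
\Ex\|B\|^2\le-\frac1{2H}\langle\xi,\nabla\Phi(\xi)\rangle .
\end{align}
Freeze $Q$ and consider the auxiliary Bayesian model in which $U$ has density $Q$
and we observe $Y'=\sqrt\varepsilon\,\bs(U)+{\cal W}'$, with a new white noise
${\cal W}'$. Primes denote expectations in this model. Given $U=x$, the posterior
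density is proportional to
\begin{align*}
Q(u)\exp\bigl\{\sqrt\varepsilon\,{\cal W}'(\bs(u)-\bs(x))-\varepsilon D(u-x)/2\bigr\}.
\end{align*}
Therefore the bounded functional
\begin{align*}
G(Q,x)=\overline{f(x)}\;\Ex'\bigl[\Ex'(f(U)\mid Y')\bigm|U=x\bigr]
\end{align*}
is invariant. For $x=0$, and with $Q$ random again, the last density is
proportional to a field distributed as $\exp\{\sqrt{1+\varepsilon}\,W-(1+\varepsilon)D/2\}$.
By self-similarity this is the law of $Z((1+\varepsilon)^{1/(2H)}\,\cdot)$. Hence
$\Ex G(Q,0)=\Phi((1+\varepsilon)^{-1/(2H)}\xi)$. On the other hand,
\begin{align*}
\int G(Q,x)Q(x)\dd x=\Ex'\bigl|\Ex'(f(U)\mid Y')\bigr|^2
=|\hat Q|^2+\Var'\Ex'(f(U)\mid Y').
\end{align*}
The statistic $Y'(B)$ has covariance $\sqrt\varepsilon\|B\|^2$ with $f(U)$, hence
also with $\Ex'(f(U)\mid Y')$. Its variance is at most
$\|B\|^2(1+\varepsilon\int DQ)$. By the Cauchy--Schwarz inequality and \eqref{nish},
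\begin{align*}
\Phi\bigl((1+\varepsilon)^{-1/(2H)}\xi\bigr)-\Phi(\xi)
\ge\varepsilon\,\Ex\frac{\|B\|^2}{1+\varepsilon\int DQ}.
\end{align*}
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ we get \eqref{up}.

{\it Step 2.} We show that
\begin{align}
\label{low}
\langle\xi,h\rangle^2\Phi(\xi)^2\le h^\top Kh\;\Ex\|B\|^2 .
\end{align}
Shifting the noise by $\lambda\bs(h)$ multiplies $Z(u)$ by
$\exp\{\lambda\langle\bs(h),\bs(u)\rangle\}$. So the derivative of $\hat Q$ in
$\lambda$ is $\langle B,\bs(h)\rangle$, evaluated at the shifted noise. The law of
the shifted noise has density $Z_\lambda=\exp\{\lambda W(h)-\lambda^2D(h)/2\}$, and
$\Ex(Z_\lambda-1)^2\le e^{D(h)}-1$ for $0\le\lambda\le1$. Since
$\|\bs(h)\|^2=D(h)$, relation \eqref{shift} gives, as $h\to0$,
\begin{align}
\bigl(e^{\ii\langle\xi,h\rangle}-1\bigr)\Phi(\xi)
&=\int_0^1\Ex\bigl[\langle B,\bs(h)\rangle Z_\lambda\bigr]\dd\lambda\nonumber\\
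&=\Ex\langle B,\bs(h)\rangle+O(|h|^{2H}).\label{lin}
\end{align}

Now take $G(Q,x)=\overline{f(x)}\langle B,\bs(x+h)-\bs(x)\rangle$. It is bounded in
modulus by $\|B\|\sqrt{D(h)}$. It is invariant, because
\begin{align*}
G(Q,x)=\int\Bigl(f(u-x)-\overline{f(x)}\,\hat Q\Bigr)
\bigl\langle\bs(u-x),\bs(h)\bigr\rangle\,Q(u)\dd u .
\end{align*}
By \eqref{nish},
\begin{align*}
\Ex\langle B,\bs(h)\rangle=\Ex\langle B,A_h\rangle,\qquad
A_h=\int\overline{f(x)}\,\bigl(\bs(x+h)-\bs(x)\bigr)Q(x)\dd x .
\end{align*}
Put $r(y,z)=\frac12|z+y|^{2H}+\frac12|z-y|^{2H}-|z|^{2H}$, which is the covariance of
two increments of length $y$ at distance $z$. It is nonnegative since $2H>1$.
Using this, then \eqref{spec}, and then $\Phi\ge0$, we obtain
\begin{align*}
\Ex\|A_h\|^2&=\sum_j\Ex\Bigl[\cos\langle\xi,U-U'\rangle\;
r\bigl(\langle a_j,h\rangle,\langle a_j,U-U'\rangle\bigr)\Bigr]\\
&\le\sum_j\Ex\,r\bigl(\langle a_j,h\rangle,\langle a_j,U-U'\rangle\bigr)\\
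&=\sum_j2c_H\int_0^\infty\Phi(\omega a_j)\bigl(1-\cos\omega\langle a_j,h\rangle\bigr)
\omega^{-1-2H}\dd\omega\le h^\top Kh .
\end{align*}
Thus $|\Ex\langle B,\bs(h)\rangle|^2\le h^\top Kh\,\Ex\|B\|^2$. Replace $h$ by
$\varepsilon h$ in \eqref{lin}, divide by $\varepsilon$ and let
$\varepsilon\downarrow0$. The remainder vanishes because $2H>1$, and \eqref{low}
follows. Together \eqref{up} and \eqref{low} give \eqref{bog}. \qed

\bigskip

The matrix $K$ is defined through the unknown function $\Phi$. But \eqref{bog}
bounds $\Phi$ in terms of $K$, and the two relations can be closed.

\begin{lemma}
\label{L4}
For all $v\in\RR^d$,
\begin{align*}
\Phi(v)\le\frac1{1+\Gamma(2H)^{-1/H}\,v^\top M^{-1}v}.
\end{align*}
\end{lemma}

{\bf Proof.} Let $v\neq0$, $\mu=v^\top K^{-1}v$ and $\phi(\omega)=\Phi(\omega v)$. With
$\xi=\omega v$ and $h=K^{-1}v$, inequality \eqref{bog} becomes
\begin{align*}
-\phi'(\omega)\ge2H\mu\,\omega\,\phi(\omega)^2,\qquad\omega>0 .
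\end{align*}
So $\phi$ is nonincreasing, and $(1/\phi)'\ge2H\mu\omega$ as long as $\phi>0$. Since
$\phi(0)=1$,
\begin{align}
\label{lap}
\Phi(\omega v)\le\frac1{1+H\omega^2\,v^\top K^{-1}v}.
\end{align}
Insert \eqref{lap} with $v=a_j$ in the definition of $I_j$, and use
\begin{align*}
\int_0^\infty\frac{\omega^{1-2H}}{1+t\omega^2}\dd\omega=\frac{\pi\,t^{H-1}}{2\sin\pi H}.
\end{align*}
We get $I_j\le H^H\Gamma(2H)(a_j^\top K^{-1}a_j)^{H-1}$, that is,
$K\preceq H^H\Gamma(2H){\cal T}(K)$. By Lemma \ref{L1},
$K\preceq H\,\Gamma(2H)^{1/H}M$. It remains to substitute this in \eqref{lap}. \qed

\bigskip

Comparing Lemma \ref{L4} with the expansion \eqref{var} at the origin proves the
lower bound in \eqref{main}.

For the upper bound we construct an estimator in the Gaussian model. It is built
from linear statistics that are exactly unbiased in a window around a
preliminary value. Put
\begin{align*}
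\Lambda_H=\frac{\Gamma(\frac32-H)}{2H\,\Gamma(H+\frac12)\,\Gamma(3-2H)},\qquad
\Lambda=\max_{\frac12\le H\le1}\Lambda_H .
\end{align*}
The function $\Lambda_H$ is continuous on $[\frac12,1]$, and $\Lambda_1=1$.

\begin{lemma}
\label{L5}
For $L>0$ and $z\in\RR$ there is $g_{L,z}\in L^2(\RR)$ such that
\begin{align*}
\langle g_{L,z},s_x-s_z\rangle=x-z-\beta_L(x-z),\qquad
\|g_{L,z}\|^2=\|g_{L,0}\|^2\le\Lambda_H(4L)^{2-2H}.
\end{align*}
Here $\beta_L$ is odd and vanishes on $[-L,L]$. Its derivative takes values in
$[0,1]$ and is Lipschitz with constant $1/(2L)$.
\end{lemma}

{\bf Proof.} For bounded compactly supported functions $\psi$, the integrals
$\int\psi(y)\dd s_y\in L^2(\RR)$ have the inner products
\begin{align*}
H(2H-1)\iint\psi_1(x)\psi_2(y)|x-y|^{2H-2}\dd x\dd y ,
\end{align*}
see \cite[Section 5.1]{N06}. We use the classical identity, found for example in
\cite{NVV99},
\begin{align*}
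\int_0^1\bigl(y(1-y)\bigr)^{\frac12-H}|x-y|^{2H-2}\dd y
=\Gamma(H-\tfrac12)\,\Gamma(\tfrac32-H),\qquad0\le x\le1 .
\end{align*}
Let
\begin{align*}
\psi_0(y)=\frac{(4L^2-y^2)^{\frac12-H}}{2H\,\Gamma(H+\frac12)\,\Gamma(\frac32-H)}
\quad\text{for }|y|<2L,
\end{align*}
and $\psi_0=0$ elsewhere. Then $\int\psi_0=\Lambda_H(4L)^{2-2H}$. The potential
$\Psi_0(x)=H(2H-1)\int\psi_0(y)|x-y|^{2H-2}\dd y$ equals $1$ on $[-2L,2L]$ and
decreases in $|x|$ outside this interval.

Let $\psi$ and $\Psi$ be the convolutions of $\psi_0$ and $\Psi_0$ with the uniform
density on $[-L,L]$. Then $\Psi$ is even, $0\le\Psi\le1$, $\Psi=1$ on $[-L,L]$, and
$|\Psi'|\le1/(2L)$. Take $g_{L,z}=\int\psi(y-z)\dd s_y$ and
$\beta_L(x)=\int_0^x(1-\Psi)$. The first formula of the lemma follows, and
$\|g_{L,z}\|^2=\int\psi\Psi\le\int\psi_0$. \qed

\bigskip

Under a linear change of the parameter, $\Sigma$ and $M^{-1}$ transform in the same
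way. So we may assume that $M$ is the identity matrix ${\rm Id}$. With
$m_j=a_j/|a_j|$ and $w_j=|a_j|^{2H}$, equation \eqref{M} becomes
$\sum_jw_jm_jm_j^\top={\rm Id}$. It implies that for all real $t_1,\ldots,t_k$,
\begin{align}
\label{frame}
\Bigl|\sum_jw_jt_jm_j\Bigr|^2\le\sum_jw_jt_j^2 .
\end{align}
From now on we take $\bs(u)=(\sqrt{w_j}\,s_{\langle m_j,u\rangle})_{j\le k}$, which
gives the same function $D$ and the same law of $Z$.

Fix $\eta\in(0,1)$ and put $\varepsilon_1=1-\eta$ and $\varepsilon_{r+1}=\eta2^{-r}$
for $r\ge1$, so that $\sum\varepsilon_r=1$. Suppose that we observe independent
copies $Y^{(r)}=\bs(u)+\varepsilon_r^{-1/2}{\cal W}^{(r)}$. The statistic
$\sum_r\varepsilon_rY^{(r)}$ is sufficient and is distributed as $Y$. So this
experiment has the same Bayes risks as the original one.

\begin{lemma}
\label{L6}
For $\eta\in(0,1)$ and $A\ge16$ there is $L\ge1$, depending only on $\eta$ and $A$,
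with the following property. For every $N\ge2$ there is an estimator $\hat u$ such
that, for all $|u|\le4^NL$ and $|v|=1$,
\begin{align}
\label{risk}
\Ex_u\langle v,\hat u-u\rangle^2\le\frac{\Lambda_H(16L)^{2-2H}}{1-\eta}+A^{-2}.
\end{align}
\end{lemma}

{\bf Proof.} Choose $L\ge1$ so large that $L'=\eta L/(16\Lambda)\ge1$ and
\begin{align}
\label{L}
\sqrt2\;4^qL\,\exp\{-2^qL'/16\}\le4^{-q}A^{-2q^2}\qquad\text{for all }q\ge1 .
\end{align}
This is possible since $2^q\ge q^2/2$. Put $L_r=4^rL$ and
$\sigma_r^2=\|g_{L_r,0}\|^2/\varepsilon_r$. As $2-2H<1$, we have
$\sigma_{q+1}^2\le16\Lambda L_q2^q/\eta$, and so
\begin{align}
\label{ratio}
L_q^2/\sigma_{q+1}^2\ge2^qL'\ge1,\qquad q\ge1 .
\end{align}

{\it Step 1: the estimator.} Start from $\hat u_N=0$. For $r=N,\ldots,1$ put
$z_j=\langle m_j,\hat u_r\rangle$ and
\begin{align*}
\hat u_{r-1}=\hat u_r+\sum_jw_jm_j\Bigl(w_j^{-1/2}\,Y_j^{(r)}(g_{L_r,z_j})
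-\langle g_{L_r,z_j},s_{z_j}\rangle\Bigr).
\end{align*}
The estimator is $\hat u=\hat u_0$. By Lemma \ref{L5} and the identity
$\sum_jw_jm_jm_j^\top={\rm Id}$, the errors $e_r=u-\hat u_r$ satisfy
\begin{align*}
e_{r-1}=F_r(e_r)+\sigma_r\chi_r,\qquad
F_r(e)=\sum_jw_jm_j\,\beta_{L_r}(\langle m_j,e\rangle).
\end{align*}
Each step uses a new copy of the data, so $\chi_1,\ldots,\chi_N$ are independent
standard Gaussian vectors. Since $|u|\le L_N$, we have $F_N(e_N)=0$. The maps $F_r$
are odd, so every $F_r(e_r)$ is centered.

We must bound the variance of $F_1(e_1)$ in each direction. A union bound over the
links would bring in a factor depending on $k$. To avoid it we control the
influence of the early steps on all the later ones.

{\it Step 2: a recursive inequality.} Let $\Ex^r$ and $\Var^r$ refer to integration
over $\chi_{r+1},\ldots,\chi_N$ with $\chi_1,\ldots,\chi_r$ fixed. For
$0\le i<r\le N$ define
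\begin{align*}
V(i,r)=\sup\bigl(\Var^r\langle v,e_i\rangle\bigr)^{1/2},
\end{align*}
the supremum being over unit vectors $v$ and all values of $\chi_1,\ldots,\chi_r$.
In particular $V(i,N)=0$. The Jacobian matrices
\begin{align*}
J_l=F_l'(e_l)=\sum_jw_j\,\beta_{L_l}'(\langle m_j,e_l\rangle)\,m_jm_j^\top
\end{align*}
satisfy $0\preceq J_l\preceq{\rm Id}$. Fix $i$ and a unit vector $v$. Put $x_i=v$ and
$x_l=J_lx_{l-1}$ for $l>i$, so that $|x_l|\le1$. For $q>i$ the gradient of
$\langle v,e_i\rangle$ in $\chi_{q+1}$ is $\sigma_{q+1}x_q$. The Gaussian Poincar\'e
inequality \cite{B98} gives
\begin{align}
\label{poin}
\Var^r\langle v,e_i\rangle\le\sum_{q=r}^{N-1}\sigma_{q+1}^2\,\Ex^r\Ex^q|x_q|^2 .
\end{align}

Fix $q$ and $\chi_1,\ldots,\chi_q$. Write $\|x\|_q=(\Ex^q|x|^2)^{1/2}$ and
$\bar x_l=\Ex^qx_l$. For $i<l<q$,
\begin{align*}
\|x_l-\bar x_l\|_q&\le\|x_l-(\Ex^qJ_l)\bar x_{l-1}\|_q\\
&\le\|x_{l-1}-\bar x_{l-1}\|_q+\|(J_l-\Ex^qJ_l)\bar x_{l-1}\|_q .
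\end{align*}
By \eqref{frame} and the Lipschitz bound on $\beta'_{L_l}$, the square of the last
term is at most
\begin{align*}
\sum_jw_j\langle m_j,\bar x_{l-1}\rangle^2\,\Var^q\beta'_{L_l}(\langle m_j,e_l\rangle)
\le\frac{V(l,q)^2}{4L_l^2}.
\end{align*}
The vector $e_q$ depends only on $\chi_{q+1},\ldots,\chi_N$. So \eqref{frame} also
gives
\begin{align*}
\|J_q\bar x_{q-1}\|_q^2\le p_q:=\max_j\Pb\bigl(|\langle m_j,e_q\rangle|>L_q\bigr).
\end{align*}
Since $x_q=J_q\bar x_{q-1}+J_q(x_{q-1}-\bar x_{q-1})$, we conclude that
\begin{align}
\label{xq}
\|x_q\|_q\le\sqrt{p_q}+\sum_{i<l<q}\frac{V(l,q)}{2L_l}.
\end{align}

In $e_q=F_{q+1}(e_{q+1})+\sigma_{q+1}\chi_{q+1}$ the first term is centered, and its
variance in any direction is at most $V(q,q+1)^2$. By the Gaussian tail bound and
Chebyshev's inequality,
\begin{align}
\label{pq}
p_q\le2\exp\Bigl\{-\frac{L_q^2}{8\sigma_{q+1}^2}\Bigr\}+\frac{4V(q,q+1)^2}{L_q^2}.
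\end{align}
We insert \eqref{xq} and \eqref{pq} in \eqref{poin} and bound the square root of a
sum by the sum of the square roots. With \eqref{L} and \eqref{ratio} this yields
\begin{align}
\label{rec}
V(i,r)\le\sum_{q=r}^{N-1}\Bigl[4^{-q}A^{-2q^2}+2V(q,q+1)
+\frac12\sum_{i<l<q}4^{q-l}V(l,q)\Bigr].
\end{align}

{\it Step 3: its solution.} We claim that
\begin{align*}
V(i,r)\le A^{-r(r+i)},\qquad 0\le i<r\le N .
\end{align*}
This is trivial for $i=N-1$. Every $V$ on the right of \eqref{rec} has first
argument greater than $i$, so we use downward induction on $i$. Let $q\ge r>i$.
Since $A\ge16$, the second and third terms in the bracket are at most
\begin{align*}
2A^{-(q+1)(2q+1)}\le4^{-q}A^{-2q^2}\quad\text{and}\quad
\tfrac16\,4^qA^{-q(q+i+1)}\le4^{-q}A^{-q(q+i)}.
\end{align*}
So each of the three terms is at most $4^{-q}A^{-r(r+i)}$. As
$3\sum_{q\ge1}4^{-q}=1$, the claim follows.

Finally $\Ex_u\langle v,e_0\rangle^2\le\sigma_1^2+V(0,1)^2\le\sigma_1^2+A^{-2}$, which
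gives \eqref{risk}. \qed

\bigskip

Let $C_H$ be the infimum of the right side of \eqref{risk} over $\eta$ and $A$. The
number $L$ does not depend on $H$. Hence $\sup_HC_H<\infty$ and
$\limsup_{H\to1}C_H\le1$.

We pass from $\hat u$ to $\tilde\zeta$ by the classical argument for the minimaxity
of Pitman estimators \cite{GS51}. Let $\BB$ be the open unit ball, and give $u$ the
uniform prior on $L_N\BB$. The posterior is $Q$ conditioned on this ball. By Lemma
\ref{L2}(ii), the Bayes risk for $\langle v,u\rangle$ equals
\begin{align*}
\frac1{{\rm vol}\,\BB}\int_\BB\Ex\Var_Q\bigl(\langle v,U\rangle\bigm|U\in L_N(\BB-y)\bigr)\dd y .
\end{align*}
It does not exceed the right side of \eqref{risk}. For $y\in\BB$ the sets
$L_N(\BB-y)$ increase to $\RR^d$ as $N\to\infty$. Fatou's lemma and \eqref{var} give
$v^\top\Sigma v\le C_H$ for $|v|=1$. This is the upper bound in \eqref{main}. With
the lower bound it shows that $C_H\ge1$, so $C_H\to1$. Theorem \ref{T1} is proved.
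\qed

\bigskip

{\bf Proof of Theorem \ref{T2}.} We need the limit theorem of \cite{CDK18} for
general $d$ and $\tau$. The argument is the same, and we include it for
completeness.

\begin{lemma}
\label{L7}
Under ${\scr C}$, for every $\vartheta_0\in\Theta$ we have
$\varphi_n^{-1}(\tilde\vartheta_n-\vartheta_0)\Longrightarrow\tilde\zeta$, with
convergence of all moments.
\end{lemma}

{\bf Proof.} Put $\vartheta_u=\vartheta_0+\varphi_nu$ and
$Z_n(u)=L(\vartheta_u,X^n)/L(\vartheta_0,X^n)$ for $\vartheta_u\in\Theta$. By
\cite[Theorem 1.10.2]{IH81} it suffices to check, uniformly for $\vartheta_0$ in
compact sets, that the finite-dimensional distributions of $Z_n$ converge to
those of $Z$, and that for some $c_1,c_2>0$
\begin{align}
\label{ih}
\Ex_{\vartheta_0}\bigl|Z_n^{1/2}(u)-Z_n^{1/2}(u')\bigr|^2\le c_1|u-u'|^{2H},\qquad
\Ex_{\vartheta_0}Z_n^{1/2}(u)\le e^{-c_2|u|^{2H}}.
\end{align}

Let $y_j=\sqrt{S_j+\lambda_0}$ and
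$\rho_j(x,x')=\int_0^T(y_j(t-x)-y_j(t-x'))^2\dd t$. The function $y_j$ is absolutely
continuous, $y_j(t)-y_j(0)\sim\gamma_jt^\kappa/2$ as $t\downarrow0$, and
$|y_j'(t)|\le{\rm const}\cdot t^{\kappa-1}$ almost everywhere on $(0,T)$. After the
substitution $t=x+\varepsilon s$, dominated convergence gives
\begin{align}
\label{hel}
\rho_j(x,x+\varepsilon)=\tfrac14\gamma_j^2R_\kappa\,\varepsilon^{2H}(1+o(1)),\qquad
\varepsilon\downarrow0,
\end{align}
uniformly for $x$ in compact subsets of $(0,T)$. Off the diagonal $\rho_j$ is
continuous and positive. So on such compact sets it lies between two positive
multiples of $|x-x'|^{2H}$. By ${\scr C}_1$, ${\scr C}_2$ and compactness, $\tau$ is
bi-Lipschitz on $\bar\Theta$. Hence
\begin{align*}
\rho(u,u')=n\sum_j\rho_j\bigl(\tau_j(\vartheta_u),\tau_j(\vartheta_{u'})\bigr)
\end{align*}
lies between two positive multiples of $|u-u'|^{2H}$. For Poisson processes the
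first expectation in \eqref{ih} is at most $\rho(u,u')$, and the second equals
$e^{-\rho(u,0)/2}$, see \cite{Kut98}. This proves \eqref{ih}.

Next let
$f_{j,u}(t)=\ln[\lambda_{j,n}(\vartheta_u,t)/\lambda_{j,n}(\vartheta_0,t)]$, which
tends to zero uniformly in $t$. Writing
$\lambda_{j,n}=\lambda_{j,n}(\vartheta_0,t)$, we have
\begin{align*}
\ln Z_n(u)=\sum_j\int_0^Tf_{j,u}\,\bigl({\rm d}X_j-\lambda_{j,n}\dd t\bigr)
-\sum_j\int_0^T\bigl(e^{f_{j,u}}-1-f_{j,u}\bigr)\lambda_{j,n}\dd t .
\end{align*}
By \eqref{hel},
\begin{align*}
\sum_j\int_0^T(f_{j,u}-f_{j,u'})^2\lambda_{j,n}\dd t
=4\rho(u,u')(1+o(1))\longrightarrow D(u-u').
\end{align*}
So the second sum in $\ln Z_n(u)$ tends to $D(u)/2$, and the covariances of the
first sum tend to those of $W$. Its jumps are uniformly small, and Lyapunov's
central limit theorem completes the proof. \qed

\bigskip

Lemma \ref{L7} and Theorem \ref{T1} give the statement about the BE. For the lower
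bound take as parameter set the open ball of small radius $\varepsilon$ around
$\vartheta_0$, with the uniform prior. The maximal risk of $\bar\vartheta_n$ on this
ball is at least the average risk of the corresponding BE. By Lemma \ref{L7},
Fatou's lemma and Theorem \ref{T1}, the lower limit of this average, multiplied by
$n^{1/H}$, is at least the average of $\Gamma(2H)^{-1/H}v^\top M(\vartheta)^{-1}v$ over
the ball. Let $\varepsilon\to0$ and use the continuity of $M$. Theorem \ref{T2} is
proved. \qed

\section{Discussion}

By Lemma \ref{L1}, any approximate solution of \eqref{M} determines the limit risk
up to a constant. We give three applications. Below $\asymp$ means that the ratio
of the two sides lies between absolute positive constants. In each corollary the
lower bound on the error of the BE is also, by Theorem \ref{T2}, a local minimax
bound.

The last section of \cite{CDK18} proposes a two-step procedure: estimate each
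arrival time separately, then fit $\vartheta$ by least squares. Consider its
version in which the BEs of the $\tau_j$ are fitted with the weights
$(\gamma_j^2R_\kappa)^{1/H}$. By Lemma \ref{L7} and linearization, its limit law
has covariance
\begin{align*}
\Sigma_1\bF^{-1},\qquad \bF=\sum_ja_ja_j^\top,
\end{align*}
where $\Sigma_1\in[1,C]$ is the value of $\Sigma$ for $d=k=a_1=1$. The gain of the
joint BE over this procedure is controlled by the leverages
$\ell_j=a_j^\top\bF^{-1}a_j\in(0,1]$.

\begin{corollary}
\label{C1}
Under the assumptions of Theorem \ref{T1},
\begin{align*}
\bigl(\min_j\ell_j\bigr)^\alpha\,\bF^{-1}\preceq\Sigma\preceq
C\bigl(\max_j\ell_j\bigr)^\alpha\,\bF^{-1}.
\end{align*}
\end{corollary}

{\bf Proof.} We have
$(\max\ell_j)^{H-1}\bF\preceq{\cal T}(\bF)\preceq(\min\ell_j)^{H-1}\bF$. Apply Lemma
\ref{L1} and Theorem \ref{T1}. \qed

\bigskip

In the remaining examples each link joins two distinct points of the plane, and
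its delay is their distance divided by $\nu$. All $\gamma_j$ equal $\gamma$, and the
unit of length is chosen so that $(\gamma^2R_\kappa)^{1/(2H)}=\nu$. If the $a_j$ span
$\RR^d$ and $T$ is large enough, conditions ${\scr C}$ hold on a small ball around
the true configuration, and we take this ball as $\Theta$.

For one source and $N\ge3$ known detectors in equally spaced directions,
$\bF=\frac N2{\rm Id}$ and $\ell_j=2/N$. So $\Ex|\tilde\zeta|^2\asymp N^{-1-\alpha}$,
which is case {\bf a}) of the Introduction. The two-step procedure gives only
$N^{-1}$. We now drop the assumption that the positions of the detectors are known.

\begin{corollary}
\label{C2}
Let a source be linked to $N\ge3$ detectors in equally spaced directions. Let each
detector have an unknown position and be linked to $b\ge3$ known beacons in equally
spaced directions. Then the component $\tilde\zeta_0$ of $\tilde\zeta$ that
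corresponds to the source satisfies
\begin{align*}
\Ex|\tilde\zeta_0|^2\asymp N^{-1}\min(N,b)^{-\alpha}.
\end{align*}
\end{corollary}

{\bf Proof.} Write $u=(u_0,u_1,\ldots,u_N)$ with $u_j\in\RR^2$. The linear forms of
the links are $\langle m_j,u_0-u_j\rangle$ and $\langle m_{jl},u_j\rangle$, where the
unit vectors satisfy $\sum_jm_jm_j^\top=\frac N2{\rm Id}$ and
$\sum_lm_{jl}m_{jl}^\top=\frac b2{\rm Id}$. Put $c=\min(N,b)^\alpha$ and try the matrix
$K$ with
\begin{align*}
u^\top Ku=Nc\,|u_0|^2+b^{1/H}\sum_{j\ge1}|u_j|^2 .
\end{align*}
We have $\min(Nc,b^{1/H})=\min(N,b)^{1/H}$. So in ${\cal T}(K)$ a link of the source
has the coefficient $c_*=((Nc)^{-1}+b^{-1/H})^{H-1}\in[c/2,c]$, and a link of a
beacon has the coefficient $b^\alpha$. Hence
\begin{align*}
u^\top{\cal T}(K)u=c_*\sum_{j\ge1}\langle m_j,u_0-u_j\rangle^2
+\tfrac12b^{1/H}\sum_{j\ge1}|u_j|^2 .
\end{align*}
Use $\frac13x^2-\frac12y^2\le(x-y)^2\le2x^2+2y^2$ and $c\le\frac12b^{1/H}$ to get
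$\frac1{12}K\preceq{\cal T}(K)\preceq\frac32K$. By Lemma \ref{L1},
$\frac1{144}K\preceq M\preceq\frac94K$, and Theorem \ref{T1} applies. \qed

\bigskip

This example also shows that Theorem \ref{T2} cannot be obtained by comparing two
parameter values. Such a comparison works at the scale of the Hellinger ball
$\{D\le1\}$. Since $|\cos|^{2H}\ge\cos^2$, on this ball
$\sum_{j\ge1}|u_j|^{2H}\le1$. The triangle inequality in $\ell_{2H}$ then gives
$(N/2)^{1/(2H)}|u_0|\le2$, that is,
\begin{align*}
\sup_{D(u)\le1}|u_0|^2\le4\,(2/N)^{1+\alpha}.
\end{align*}
For $b=3$ the true risk is larger by a factor of order at least $N^\alpha$.

The last application concerns networks with few links per object.

\begin{corollary}
\label{C3}
Consider objects of unknown position, linked to each other and to known anchors.
Suppose that the $a_j$ span $\RR^d$ and that each object has at most $\Delta$ links.
Then $\Sigma\succeq(2\Delta)^{-\alpha}\bF^{-1}$. In particular, for every object $i$,
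\begin{align*}
\Ex|\tilde\zeta_i|^2\ge2\,(2\Delta)^{-\alpha}\,{\cal R}_i,
\end{align*}
where ${\cal R}_i$ is the effective resistance between $i$ and the set of anchors
when every link is a unit resistor.
\end{corollary}

{\bf Proof.} Let ${\cal L}$ be the Laplacian of the graph of links, grounded at the
anchors. Then $\bF\preceq{\cal L}\otimes{\rm Id}_2\preceq2\Delta\,{\rm Id}$. As
$|a_j|\ge1$, we get $\ell_j\ge1/(2\Delta)$. Apply Corollary \ref{C1} and the identity
$({\cal L}^{-1})_{ii}={\cal R}_i$. \qed

\bigskip

So in a network of any size no estimator improves on the two-step covariance by
more than the factor $C(2\Delta)^\alpha$ in the local minimax sense. For a piece of
the triangular lattice with anchors on its boundary, ${\cal R}_i$ grows at least
as the logarithm of the distance from $i$ to the boundary \cite{LP16}. Sharp fronts
therefore do not prevent the errors from accumulating in a large planar network.

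Several questions remain. We do not claim that the constants in \eqref{main} are
the best for a fixed $\kappa$, and the value of $C$ given by the proof is large. We
have not studied how large $n$ must be, in terms of the size of the network, for
the limit to be accurate. The maximum likelihood estimator is not considered here,
and neither are fronts with a jump, for which $\ln Z$ is not Gaussian.

\end{document}
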